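\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lema}[theor]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theor]{Definition}
\newtheorem{rema}[theor]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar{x}}
\newcommand{\ou}{\bar{u}}

\begin{document}

\title{A Short Proof of Well-Posedness for Finite-Dimensional\\ Prox-Regular Sweeping Processes with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} This paper gives a short self-contained proof of the well-posedness theorem of Mordukhovich, Nguyen, Nguyen, Ortiz-Robinson, and R\'ios for time-delayed sweeping processes in $\R^n$. The moving set is uniformly prox-regular and absolutely continuous, and the perturbation is locally Lipschitzian in the states and has linear growth. We obtain existence, uniqueness, and the explicit bound on the trajectory, in which a misplaced parenthesis has to be corrected. The proof adds up projection inequalities along step functions and differentiates the limit. It uses no existence theorem for sweeping processes, no weak compactness, and no subdifferential calculus. For a fixed convex polyhedron and Lipschitzian data, we also give brief proofs of the two accompanying results on strong discrete approximation of processes with right continuous controls. The one on local minimizers is proved for a small localization radius and with a chain-rule factor inserted in the discrete penalty.

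\section{Introduction}\label{intro}

Before a dynamical system can be optimized or discretized, one has to know that each control generates exactly one trajectory. For the {\em sweeping process}
$$
-\dot x(t)\in N_{C(t)}\big(x(t)\big)\;\mbox{ a.e.},\qquad x(t_0)=x_0\in C(t_0),
$$
this is not obvious, since the right-hand side is unbounded and discontinuous. Moreau \cite{moreau} constructed solutions for convex sets by successive projections, a scheme known as the {\em catching-up algorithm}. Prox-regular sets and additive perturbations are treated in \cite{thibault,ET}, and \cite{BT} surveys the theory and its applications. Delayed perturbations were studied by Castaing and Monteiro Marques \cite{CM} for convex sets and by Edmond \cite{edmond} for prox-regular ones.

Mordukhovich, Nguyen, Nguyen, Ortiz-Robinson, and R\'ios \cite{M} considered the controlled system
\begin{equation}\tag{$\mathcal{P}$}
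\begin{aligned}
-\dot x(t)&\in N_{C(t)}\big(x(t)\big)+g\big(t,x(t),x(t-\delta(t)),u(t)\big),\quad u(t)\in U\;\mbox{ a.e. }\;t\in I,\\
x(t)&\in C(t)\;\mbox{ on }\;I,\qquad x=\phi\;\mbox{ on }\;[-\Delta,t_0],
\end{aligned}
\end{equation}
where $I:=[t_0,T]$, $0\le t_0<T$, and trajectories $x:[-\Delta,T]\to\R^n$ are absolutely continuous on $I$. Their work rests on a well-posedness theorem \cite[Theorem~2.2]{M}. Our main purpose is to prove this theorem from first principles.

Two definitions are all that we need from variational analysis. Let $S\subset\R^n$ be closed, with distance function $d_S$. Its {\em proximal normal cone} at $x\in S$ is
\begin{equation}\tag{$\mathcal{NC}$}
N_S(x):=\big\{\zeta\in\R^n\;\big|\;\mbox{there is }c\ge0\mbox{ with }\la\zeta,y-x\ra\le c\|y-x\|^2\mbox{ for all }y\in S\big\}.
\end{equation}
If $x$ is a point of $S$ nearest to $p$, then expanding $\|p-x\|^2\le\|p-y\|^2$ shows that $p-x\in N_S(x)$. The set $S$ is {\em $r$-prox-regular}, where $r>0$, if
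\begin{equation}\label{prox}
\la\zeta,y-x\ra\le\frac{\|\zeta\|}{2r}\|y-x\|^2\;\mbox{ for all }\;x,y\in S\;\mbox{ and }\;\zeta\in N_S(x).
\end{equation}
The moving set is subject to the following conditions.

{\bf(C1)} All the sets $C(t)$, $t\in I$, are nonempty and closed.

{\bf(C2)} There is an absolutely continuous $v:I\to\R$ with $|d_{C(t)}(y)-d_{C(s)}(y)|\le|v(t)-v(s)|$ for all $y\in\R^n$ and $s,t\in I$.

{\bf(C3)} All the sets $C(t)$ are $r$-prox-regular with the same $r>0$.

The proof in \cite{M} takes as given the existence theorem and velocity estimate for undelayed processes from \cite[Proposition~1]{ET}, and applies them on each mesh interval. It then shows that the approximations form a Cauchy sequence. The limit is identified through weak compactness in $L^1$, Mazur's theorem, and upper semicontinuity of the subdifferential of the distance function. The shortest alternative known to us is the fixed-point method, which Godoy, Torres-Valdebenito, and Vilches \cite{GTV} present for history-dependent perturbations. It starts from the same result of \cite{ET} and adds a truncation, a stability estimate, a fixed-point theorem, and the removal of the truncation. Direct treatments of the undelayed case, such as \cite{GV1,recupero}, go through a Cauchy estimate between two discretizations.

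The proof below treats the delayed problem in a single pass, and the finite-dimensional case of \cite[Proposition~1]{ET} comes out of it as a by-product. Two choices keep it short. First, one scalar function $a(\cdot)$ bounds the approximations, their increments, their normal vectors, and the motion of the set. Second, the inequalities \eqref{prox} are added over a short time interval against a {\em fixed} test point. The normal vectors then telescope, so that pointwise convergence of the states suffices to pass to the limit. No approximate velocities occur. Unlike \cite{edmond,GV1,GTV,recupero}, which cover Hilbert spaces, we make use of the finite dimension assumed in \cite{M}.

The ingredients have precedents. The scheme is Moreau's, and its use with step functions and compactness in bounded variation is classical \cite{MM}. Integral inequalities with a quadratic correction for prox-regular sets appear in \cite{KMR,GV2}, and a scalar majorant similar to ours appears in \cite{GTV}. Fixed test points and averages over short intervals are familiar from monotone evolution equations \cite{brezis} and from closure arguments for differential inclusions \cite{filippov}. Uniqueness follows the usual hypomonotonicity argument \cite{ET}. Our contribution is to combine these devices so that the machinery listed above is no longer needed.

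Section~2 contains the complete proof of the well-posedness theorem. The next two sections concern a fixed polyhedron, Lipschitzian data, and a right continuous reference control. Section~3 proves the strong approximation of feasible processes \cite[Theorem~3.3]{M}. Section~4 proves the convergence of discrete optimal solutions \cite[Theorem~4.4]{M} for a small localization radius and a corrected penalty. Section~5 concludes.

\section{Well-Posedness of Sweeping Processes with Delay}

Once a control is fixed, $(\mathcal P)$ becomes
\begin{equation}\tag{$\mathcal{AP}$}
\begin{aligned}
-\dot x(t)&\in N_{C(t)}\big(x(t)\big)+F[x](t)\;\mbox{ a.e. }\;t\in I,\\
x(t)&\in C(t)\;\mbox{ on }\;I,\qquad x=\phi\;\mbox{ on }\;[-\Delta,t_0],
\end{aligned}
\end{equation}
where $F[x](t):=f(t,x(t),x(t-\delta(t)))$. As the constraints require, $x_0:=\phi(t_0)$ is supposed to lie in $C(t_0)$. The {\em standing assumptions} of this section are the following.

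{\bf(SH1)} The mapping $f:I\times\R^n\times\R^n\to\R^n$ is measurable in $t$. To each $\eta>0$ there corresponds $\kappa_\eta\in L^1(I)$ such that, for $t\in I$ and arguments of norm at most $\eta$,
$$
\|f(t,x_1,y_1)-f(t,x_2,y_2)\|\le\kappa_\eta(t)\big(\|x_1-x_2\|+\|y_1-y_2\|\big).
$$

{\bf(SH2)} For some $\beta\in L^1(I)$ we have $\|f(t,x,y)\|\le\beta(t)(1+\|x\|+\|y\|)$ whenever $t\in I$, $x\in\bigcup_{s\in I}C(s)$, and $y\in\R^n$.

{\bf(SH3)} The delay $\delta:I\to[0,\Delta]$ is measurable.

{\bf(SH4)} The history $\phi:[-\Delta,t_0]\to\R^n$ is bounded and Borel measurable.

The last two conditions are weaker than those of \cite{M}, where $\delta$ and $\phi$ are Lipschitzian and $\delta$ is nonincreasing. Note that $F[x]$ is measurable for every Borel function $x$, and that $F[x](t)$ involves only the values of $x$ up to time $t$.

\begin{theor}\label{existence}
Let {\rm(C1)--(C3)} and {\rm(SH1)--(SH4)} hold, and let $x_0\in C(t_0)$. Then $(\mathcal{AP})$ has exactly one solution, and this solution satisfies $\|x(t)\|\le l$ on $I$, where
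\begin{equation}\label{l}
l:=\|x_0\|+\exp\bigg\{4\int_{t_0}^T\beta(s)\,ds\bigg\}\int_{t_0}^T\Big[2\beta(s)\big(1+\|\phi\|_\infty+2\|x_0\|\big)+|\dot v(s)|\Big]ds.
\end{equation}
\end{theor}
\noindent{\bf Proof.} Define
$$
a(t):=\|x_0\|+\int_{t_0}^t\exp\bigg\{4\int_s^t\beta\bigg\}\Big[2\beta(s)\big(1+\|\phi\|_\infty+2\|x_0\|\big)+|\dot v(s)|\Big]ds,\qquad b:=\beta\big(1+\|\phi\|_\infty+2a\big).
$$
Then $a$ is absolutely continuous, $a\le l$, and $\dot a=2b+|\dot v|\ge0$ a.e. Hence (C2) gives
\begin{equation}\label{move}
d_{C(t)}(z)\le\int_s^t|\dot v|\le a(t)-a(s)\;\mbox{ for }\;s\le t\;\mbox{ and }\;z\in C(s).
\end{equation}

{\bf Step~1:} {\em Catching up with step functions}. Fix $k\in\mathbb N$, put $t_i:=t_0+i(T-t_0)/k$, and let $x_k:=\phi$ on $[-\Delta,t_0]$. For $i=1,\ldots,k$ in turn, keep $x_k$ equal to $x_k(t_{i-1})$ on $[t_{i-1},t_i)$, and take for $x_k(t_i)$ any point of $C(t_i)$ nearest to $x_k(t_{i-1})-\int_{t_{i-1}}^{t_i}F[x_k]$. Thus
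\begin{equation}\label{normal}
\zeta_i:=x_k(t_{i-1})-x_k(t_i)-\int_{t_{i-1}}^{t_i}F[x_k]\in N_{C(t_i)}\big(x_k(t_i)\big).
\end{equation}
Suppose that $\|x_k\|\le a$ on $[t_0,t_{i-1}]$, which is true for $i=1$. The same bound then holds on $[t_0,t_i)$, and so $\|F[x_k]\|\le b$ there by (SH2). The choice of a nearest point and \eqref{move} yield $\|\zeta_i\|\le\int_{t_{i-1}}^{t_i}(b+|\dot v|)$. Since $\dot a=2b+|\dot v|$, it follows that
\begin{equation}\label{incr}
\|\zeta_i\|\le a(t_i)-a(t_{i-1})\;\mbox{ and }\;\|x_k(t_i)-x_k(t_{i-1})\|\le a(t_i)-a(t_{i-1}).
\end{equation}
In particular, $\|x_k(t_i)\|\le a(t_i)$. By induction, all these estimates hold for every $i$.

{\bf Step~2:} {\em A pointwise limit}. On $I$, the functions $x_k$ and their total variations are bounded by $l$. By Helly's selection theorem, a subsequence, still denoted by $x_k$, converges at every point to a function $x$. Clearly $x=\phi$ on $[-\Delta,t_0]$ and $\|x\|\le l$ on $I$. Let $\theta_k(t)$ be the last mesh point not exceeding $t$. By \eqref{incr} and \eqref{move},
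\begin{equation}\label{modulus}
\|x_k(t)-x_k(s)\|\le a(t)-a(\theta_k(s))\;\mbox{ for }\;s\le t,\qquad d_{C(t)}\big(x_k(t)\big)\le a(t)-a(\theta_k(t)).
\end{equation}
In the limit, $\|x(t)-x(s)\|\le a(t)-a(s)$ and $x(t)\in C(t)$. Thus $x$ is absolutely continuous on $I$. Moreover, $F[x_k]\to F[x]$ pointwise by (SH1), and hence in $L^1$ by dominated convergence.

{\bf Step~3:} {\em The limit is a solution}. Put $\zeta:=-\dot x-F[x]$. Fix $s<t$ in $I$ and $z\in C(s)$, and let $\omega_k:=a(t)-a(\theta_k(s))$, which tends to $\omega:=a(t)-a(s)$. For each mesh point $t_i\in(s,t]$, use \eqref{move} to choose $z_i\in C(t_i)$ with $\|z_i-z\|\le\omega_k$. By \eqref{modulus}, the vectors $z_i-x_k(t_i)$ and $z-x_k(s)$ differ by at most $2\omega_k$. Therefore \eqref{prox} gives
\begin{equation}\label{one}
\la\zeta_i,z-x_k(s)\ra\le\|\zeta_i\|\Big[2\omega_k+\frac1{2r}\big(\|z-x_k(s)\|+2\omega_k\big)^2\Big].
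\end{equation}
Summing \eqref{incr} and \eqref{normal} over these mesh points, we get
\begin{equation}\label{telescope}
\sum_i\|\zeta_i\|\le\omega_k,\qquad\sum_i\zeta_i=x_k(s)-x_k(t)-\int_{\theta_k(s)}^{\theta_k(t)}F[x_k]\longrightarrow\int_s^t\zeta.
\end{equation}
Hence adding the inequalities \eqref{one} and letting $k\to\infty$ shows that
$$
\Big\la\int_s^t\zeta,\;z-x(s)\Big\ra\le\omega\Big[2\omega+\frac1{2r}\big(\|z-x(s)\|+2\omega\big)^2\Big].
$$
Almost every $s<T$ is a Lebesgue point of $\zeta$ at which $a$ is differentiable. For such $s$, divide by $t-s$ and let $t\downarrow s$ to obtain
$$
\la\zeta(s),z-x(s)\ra\le\frac{\dot a(s)}{2r}\|z-x(s)\|^2\;\mbox{ for all }\;z\in C(s).
$$
By $(\mathcal{NC})$, this says that $\zeta(s)\in N_{C(s)}(x(s))$. So $x$ solves $(\mathcal{AP})$.

{\bf Step~4:} {\em Uniqueness}. Let $x,y$ be two solutions, both bounded by $\eta$ on $[-\Delta,T]$. Their normal vectors $\zeta:=-\dot x-F[x]$ and $\xi:=-\dot y-F[y]$ are integrable by (SH2). Put $E(t):=\max_{[t_0,t]}\|x-y\|^2$. As the histories agree, (SH1) gives $\|F[x]-F[y]\|\le2\kappa_\eta\sqrt E$. Applying \eqref{prox} to $\zeta$ and to $\xi$, we have a.e.
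$$
\frac d{dt}\|x-y\|^2=-2\la\zeta-\xi,x-y\ra-2\la F[x]-F[y],x-y\ra\le\lambda E,\qquad\lambda:=\frac{\|\zeta\|+\|\xi\|}r+4\kappa_\eta\in L^1(I).
$$
Integrating and taking the maximum yields $E(t)\le\int_{t_0}^t\lambda E$. Thus $E=0$ by Gronwall's lemma. \qed

\begin{rema}\label{constant}
{\bf(i)} In the constant printed in \cite[Theorem~2.2]{M}, the term $|\dot v(s)|$ stands inside the parentheses multiplied by $2\beta(s)$. That bound is false. Indeed, for $I=[0,1]$, $C(t)=[t,\infty)$, $f=0$, $\beta=0$, and $\phi=0$, it equals zero, while the solution is $x(t)=t$. Formula \eqref{l} is what Gronwall's lemma gives from the differential inequality in Step~4 of \cite{M}. The two constants agree when $v$ is constant.

{\bf(ii)} Step~1 also shows that $\|\zeta_i\|\le\int_{t_{i-1}}^{t_i}(\|F[x_k]\|+|\dot v|)$. Summing as in \eqref{telescope} and differentiating the limit, we get $\|\dot x+F[x]\|\le\|F[x]\|+|\dot v|$ a.e. For $f=f(t)$ this recovers \cite[Proposition~1]{ET} in $\R^n$, which is the starting point of both \cite{M} and \cite{GTV}.
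\end{rema}

\section{Discrete Approximations of Feasible Processes}

From now on $t_0=0$, and $C(t)$ is a fixed convex polyhedron
$$
C:=\big\{x\in\R^n\;\big|\;\la x_*^j,x\ra\le c_j,\;j=1,\ldots,q\big\}
$$
containing $\phi(0)$. Then $N_C$ is the normal cone of convex analysis. With $\sigma(t):=t-\delta(t)$, the Mayer problem of \cite{M} reads
\begin{equation}\tag{$\mathcal{DMP}$}
\begin{aligned}
&\mbox{minimize }\;\varphi(x(T))\;\mbox{ subject to }\;x=\phi\;\mbox{ on }\;[-\Delta,0]\;\mbox{ and}\\
&-\dot x(t)\in N_C\big(x(t)\big)+g\big(t,x(t),x(\sigma(t)),u(t)\big),\quad u(t)\in U\;\mbox{ a.e. }\;t\in[0,T].
\end{aligned}
\end{equation}
A pair satisfying these constraints, with $x\in W^{1,2}([0,T],\R^n)$ and $u$ measurable, is called {\em feasible}. Both signs of $g$ occur in \cite{M}. We keep the one above, and the other is obtained by replacing $g$ with $-g$. The {\em standing assumptions} of Sections~3 and~4 are those of \cite{M}.

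{\bf(H1)} The set $U\subset\R^d$ is nonempty and compact.

{\bf(H2)} The mapping $g$ is continuous. On bounded sets it is Lipschitzian in $(t,x,y)$, uniformly in $u\in U$.

{\bf(H3)} For some constant $\beta$ we have $\|g(t,x,y,u)\|\le\beta(1+\|x\|+\|y\|)$ whenever $u\in U$.

{\bf(H4)} The delay $\delta:[0,T]\to[0,\Delta]$ is Lipschitzian and nonincreasing.

{\bf(H5)} The history $\phi$ is Lipschitzian.

The cone $N_C(x)$ is generated by those $x_*^j$ whose constraints are active at $x$. So there are only finitely many normal cones, and $N_C(x')\subset N_C(x)$ for all $x'\in C$ near $x$. Further, let an arc in $C$ be differentiable at $t\in(0,T)$. Then
\begin{equation}\label{perp}
\la\xi,\dot x(t)\ra=0\;\mbox{ for all }\;\xi\in N_C\big(x(t)\big),
\end{equation}
because $\la\xi,x(\cdot)\ra$ attains its maximum at $t$. In particular,
\begin{equation}\label{energy}
-\dot x(t)\in N_C\big(x(t)\big)+G(t)\quad\Longrightarrow\quad\|\dot x(t)\|^2=-\la G(t),\dot x(t)\ra\;\mbox{ and }\;\|\dot x(t)\|\le\|G(t)\|.
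\end{equation}

The difficulty in discretizing is that the inclusion is known only almost everywhere, whereas it is needed at the mesh points. In \cite{M} this is approached through Br\'ezis's regularity theorem for maximal monotone evolutions. We use instead the following lemma, a continuous-time relative of the identification of exposed faces by Burke and Mor\'e \cite{BM}.

\begin{lema}\label{stick}
Let $x:[0,T]\to C$ be absolutely continuous, let $G:[0,T]\to\R^n$ be continuous at almost every point, and let $\zeta:=-\dot x-G\in N_C(x)$ a.e. Then for almost every $t$ we have $\zeta(t)\in N_C(x(s))$ for all $s$ in a neighborhood of $t$.
\end{lema}
\noindent{\bf Proof.} Write $N(s):=N_C(x(s))$. Fix $t\in(0,T)$ at which $G$ is continuous, $x$ is differentiable, and $\zeta(t)\in N(t)$. The function
$$
\psi(s):=\la\zeta(t),x(t)-x(s)\ra
$$
is nonnegative and vanishes exactly when $\zeta(t)\in N(s)$. Choose $\mu>0$ so that each of the finitely many normal cones not containing $\zeta(t)$ is at distance at least $2\mu$ from it. Choose an open interval $W\ni t$ on which $N(s)\subset N(t)$ and $\|G(s)-G(t)\|\le\mu$.

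For a.e. $s\in W$, put $w:=\zeta(t)-\zeta(s)$. By \eqref{perp} we have $\dot x(s)\perp\zeta(s)$ and $\dot x(t)\perp w$, and hence
$$
\dot\psi(s)=-\la w,\dot x(s)-\dot x(t)\ra=-\|w\|^2+\la w,G(s)-G(t)\ra\le-\|w\|\big(\|w\|-\mu\big).
$$
If $\psi(s)>0$, then $\|w\|\ge2\mu$ and $\dot\psi(s)\le-2\mu^2$. If $\psi(s)=0$, then $s$ is a minimum point and $\dot\psi(s)=0$. So $\psi$ is nonincreasing on $W$. Were it positive at all $s<t$ in $W$, we would have $\psi(s)\ge2\mu^2(t-s)$ there, contrary to $\psi(t)=\dot\psi(t)=0$. Hence $\psi$ vanishes at some $s<t$ in $W$, and then at all later points of $W$. \qed

\medskip
Put $h_m:=T/2^m$, $t_m^i:=ih_m$, and $I_m^i:=[t_m^{i-1},t_m^i)$. For $t\in I_m^i$, let $\tau_m(t)$ be either always the right endpoint of $I_m^i$ or always the left one. The first choice gives \cite[Theorem~3.3]{M}, here without the assumption that the control has bounded variation. The second is used in Section~4. The approximating pairs are those of \cite{M}; see \cite{CMN} for the undelayed case. Derivatives of piecewise affine functions are taken from the right.

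\begin{theor}\label{convergence}
Assume {\rm(H1)--(H5)}. Let $(\ox,\ou)$ be feasible for $(\mathcal{DMP})$, with $\ou:[0,T]\to U$ right continuous on $[0,T)$. Let $x_m$ be the piecewise affine interpolant of the values $\ox(t_m^i)\in C$, extended by $\phi$ to $[-\Delta,0]$. Let $u_m:=\ou(t_m^i)$ on $I_m^i$ and $u_m(T):=\ou(T)$. Then:

{\bf(i)} $u_m\to\ou$ pointwise on $[0,T]$ and in $L^2$.

{\bf(ii)} The arc $\ox$ is Lipschitzian on $[0,T]$, each of its Lipschitz constants $L$ serves for all $x_m$, and $x_m\to\ox$ in $W^{1,2}$.

{\bf(iii)} There are functions $r_m\ge0$ and $\rho_m$ with $\|\rho_m\|\le1$, both constant on each $I_m^i$, such that the $r_m$ are uniformly bounded, $r_m\to0$ in $L^2$, and for all $t\in[0,T)$, with $\tau=\tau_m(t)$,
\begin{equation}\label{disc}
-\dot x_m(t)\in N_C\big(x_m(\tau)\big)+g\big(\tau,x_m(\tau),x_m(\sigma(\tau)),u_m(t)\big)+r_m(t)\rho_m(t).
\end{equation}
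\end{theor}
\noindent{\bf Proof.} Assertion (i) follows from right continuity and dominated convergence.

The function $G(t):=g(t,\ox(t),\ox(\sigma(t)),\ou(t))$ is bounded, so $\ox$ is Lipschitzian by \eqref{energy}. The vector $\dot x_m(t)$ is the difference quotient of $\ox$ across the cell containing $t$. Its norm is therefore at most $L$, and it tends to $\dot\ox(t)$ wherever this derivative exists. Dominated convergence and $x_m(0)=\ox(0)$ give (ii), and $x_m\to\ox$ uniformly on $[-\Delta,T]$.

Let $G_m(t)$ be the $g$-term in \eqref{disc}. These functions are uniformly bounded and converge pointwise to $G$. Define $r_m(t)$ as the distance from $-\dot x_m(t)-G_m(t)$ to the cone $N_C(\ox(\tau_m(t)))$. It is constant on cells and at most $L+\|G_m(t)\|$, and \eqref{disc} holds with a suitable $\rho_m$.

The control $\ou$ has only countably many discontinuities. Indeed, by right continuity, each point $t<T$ where its oscillation exceeds $1/j$ is followed by an interval free of such points. So Lemma~\ref{stick} applies to $\ox$ and $G$. For a.e. $t$ and all large $m$, it gives $-\dot\ox(t)-G(t)\in N_C(\ox(\tau_m(t)))$, whence
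$$
r_m(t)\le\|\dot x_m(t)-\dot\ox(t)\|+\|G_m(t)-G(t)\|\to0.
$$
Dominated convergence completes the proof of (iii). \qed

\section{Discrete Approximations of Local Minimizers}

In \cite{M}, discrete optimal solutions are analyzed through their weak limits and a convexified problem. We compare them instead with the exact trajectories generated by the same controls, which makes relaxation unnecessary. Below, $\|\cdot\|_p$ is the norm of $L^p(0,T)$.

\begin{defi}\label{localmin}
A feasible pair $(\ox,\ou)$ is a {\em local minimizer} of $(\mathcal{DMP})$ if there is $\epsilon_0>0$ such that $\varphi(\ox(T))\le\varphi(x(T))$ for every feasible pair $(x,u)$ with piecewise constant $u$ and $\|\dot x-\dot\ox\|_2^2+\|u-\ou\|_2^2<\epsilon_0$.
\end{defi}

Both the ordinary and the relaxed local minimizers of \cite[Definitions~4.1 and~4.2]{M} have this property. Fix such a pair with right continuous $\ou$, and take $L,r_m,\rho_m$ from Theorem~\ref{convergence} with left endpoints. A {\em discrete pair} $(x,u)$ consists of a continuous arc that is affine on cells and equals $\phi$ on $[-\Delta,0]$, and of a $U$-valued control that is constant on cells. Let $y$ be the piecewise affine interpolant of $x\circ\sigma$, and put
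$$
\gamma_m[x,u]:=\|\dot x-\dot\ox\|_2^2+\|\dot y-(\ox\circ\sigma)'\|_2^2+\|u-\ou\|_2^2.
$$
Given $\epsilon>0$, problem $(\mathcal P_m)$ is to minimize $\varphi(x(T))+\gamma_m[x,u]$ over the discrete pairs that satisfy \eqref{disc} in place of $(x_m,u_m)$, together with
$$
x(T)\in C,\quad\|\dot x\|_\infty\le L,\quad\gamma_m[x,u]\le\epsilon/2,\quad\|x-\ox\|\le\epsilon/2\;\mbox{ at }\;t_m^i\mbox{ and }\sigma(t_m^i)\;\mbox{ for }\;i<2^m.
$$

Our statement departs from \cite[Theorem~4.4]{M} in two further respects. First, the penalty printed there has $\dot\ox\circ\sigma$ in place of $(\ox\circ\sigma)'=(1-\dot\delta)\,\dot\ox\circ\sigma$. The two agree for constant delays. For variable delays the printed penalty need not tend to zero along $(x_m,u_m)$, and we make no claim about it. Second, we require $\epsilon$ to be sufficiently small, whereas \cite{M} takes the radius from the definition of a local minimizer.

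\begin{theor}\label{optimal}
Assume {\rm(H1)--(H5)}. Let $(\ox,\ou)$ be a local minimizer of $(\mathcal{DMP})$ with $\ou$ right continuous on $[0,T)$, and let $\varphi$ be continuous around $\ox(T)$. Then for every sufficiently small $\epsilon>0$, the problems $(\mathcal P_m)$ have optimal solutions for all large $m$, and every sequence $(\ox_m,\ou_m)$ of optimal solutions converges to $(\ox,\ou)$ in $W^{1,2}\times L^2$.
\end{theor}
\noindent{\bf Proof.} For a measurable $u:[0,T]\to U$, let $z^u$ be its trajectory and put $G^u(t):=g(t,z^u(t),z^u(\sigma(t)),u(t))$. By Theorem~\ref{existence} and \eqref{energy}, the functions $z^u$, $G^u$, and $\dot z^u$ are bounded uniformly in $u$. We write $K$ for constants independent of $m$ and of the pairs considered. As in Section~2, $E$ is the running maximum of the squared distance between the two arcs being compared.

{\bf Step~1:} {\em If $u\to\ou$ in $L^2$, then $z^u\to\ox$ in $W^{1,2}$}. The function $e_u(t):=\|g(t,\ox(t),\ox(\sigma(t)),u(t))-G^{\ou}(t)\|$ is uniformly bounded and tends to zero in measure. Monotonicity of $N_C$ and (H2) give $\frac d{dt}\|z^u-\ox\|^2\le K(E+e_u)$. By Gronwall's lemma, $z^u\to\ox$ uniformly. Consequently $G^u\to G^{\ou}$ strongly and $\dot z^u\to\dot\ox$ weakly in $L^2$. As in the theory of the stop operator \cite{krejci}, identity \eqref{energy} makes the latter convergence strong, since
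$$
\|\dot z^u\|_2^2=-\int_0^T\la G^u,\dot z^u\ra\longrightarrow-\int_0^T\la G^{\ou},\dot\ox\ra=\|\dot\ox\|_2^2.
$$

{\bf Step~2:} {\em Discrete arcs are close to exact ones}. Let $(x,u)$ be feasible for $(\mathcal P_m)$. The normal vectors $\xi(t)\in N_C(x(\tau_m(t)))$ and $\zeta(t)\in N_C(z^u(t))$ in the two inclusions are uniformly bounded. Since $\|x(t)-x(\tau_m(t))\|\le Lh_m$, monotonicity gives $\la\xi-\zeta,x-z^u\ra\ge-Kh_m$. By (H2), (H4), and (H5), the two $g$-terms differ by at most $K(h_m+\sqrt E)$. Hence $\frac d{dt}\|x-z^u\|^2\le K(E+h_m+r_m)$, and Gronwall's lemma yields
\begin{equation}\label{close}
\|x-z^u\|_\infty^2\le K\big(h_m+\|r_m\|_1\big).
\end{equation}

{\bf Step~3:} {\em Comparison of costs}. The pairs of Theorem~\ref{convergence} satisfy $\gamma_m[x_m,u_m]\to0$. Only the middle term needs checking. Since $\sigma$ is increasing and bi-Lipschitzian, a change of variables gives
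$$
\|(x_m\circ\sigma)'-(\ox\circ\sigma)'\|_2^2\le\|\dot\sigma\|_\infty\|\dot x_m-\dot\ox\|_2^2\to0.
$$
The derivative of the interpolant of $x_m\circ\sigma$ is the cell average of $(x_m\circ\sigma)'$. The averaging operators are contractions of $L^2$ converging strongly to the identity, so the middle term tends to zero. In particular, $(x_m,u_m)$ is feasible for $(\mathcal P_m)$ when $m$ is large.

Let $V$ be a closed ball around $\ox(T)$ on which $\varphi$ is continuous. By Step~1 and Definition~\ref{localmin}, for all sufficiently small $\epsilon$, independently of $m$, the constraint $\gamma_m[x,u]\le\epsilon/2$ implies
$$
x(T),\,z^u(T)\in V\;\mbox{ and }\;\varphi(\ox(T))\le\varphi(z^u(T)).
$$
The cost of $(\mathcal P_m)$ is then continuous on its feasible set, which is closed, bounded, and finite-dimensional. So optimal solutions exist for large $m$. Comparing them with $(x_m,u_m)$ and using $x_m(T)=\ox(T)$, we get
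$$
\gamma_m[\ox_m,\ou_m]\le\gamma_m[x_m,u_m]+\varphi\big(\ox(T)\big)-\varphi\big(\ox_m(T)\big)\le\gamma_m[x_m,u_m]+\varphi\big(z^{\ou_m}(T)\big)-\varphi\big(\ox_m(T)\big).
$$
The right-hand side tends to zero by \eqref{close} and the uniform continuity of $\varphi$ on $V$. \qed

\section{Conclusions}

Under the assumptions of Section~2, well-posedness of the delayed sweeping process in $\R^n$ follows from the inequality defining prox-regularity and four facts of real analysis: Helly's selection theorem, dominated convergence, Lebesgue's differentiation theorem, and Gronwall's lemma. The delay needs no separate treatment and may be merely measurable. For a fixed polyhedron and right continuous controls, the approximation results of Sections~3 and~4 need neither the regularity theory of maximal monotone evolutions nor relaxation. Lemma~\ref{stick} depends on there being finitely many normal cones, so curved constraint sets would call for another argument at that point.

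\begin{thebibliography}{99}

\bibitem{brezis} H. Br\'ezis, {\em Op\'erateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{BT} B. Brogliato and A. Tanwani, Dynamical systems coupled with monotone set-valued operators: formalisms, applications, well-posedness, and stability, {\em SIAM Rev.} 62 (2020), 3--129.

\bibitem{BM} J. V. Burke and J. J. Mor\'e, Exposing constraints, {\em SIAM J. Optim.} 4 (1994), 573--595.

\bibitem{CM} C. Castaing and M. D. P. Monteiro Marques, Topological properties of solution sets for sweeping processes with delay, {\em Portugal. Math.} 54 (1997), 485--507.

\bibitem{CMN} G. Colombo, B. S. Mordukhovich, and D. Nguyen, Optimization of a perturbed sweeping process by constrained discontinuous controls, arXiv:1808.04041.

\bibitem{edmond} J. F. Edmond, Delay perturbed sweeping process, {\em Set-Valued Anal.} 14 (2006), 295--317.

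\bibitem{ET} J. F. Edmond and L. Thibault, Relaxation of an optimal control problem involving a perturbed sweeping process, {\em Math. Program.} 104 (2005), 347--373.

\bibitem{filippov} A. F. Filippov, {\em Differential Equations with Discontinuous Righthand Sides}, Kluwer, Dordrecht, 1988.

\bibitem{GV1} J. G. Garrido and E. Vilches, Catching-up algorithm with approximate projections for Moreau's sweeping processes, arXiv:2308.08093.

\bibitem{GV2} J. G. Garrido and E. Vilches, Integral formulations and a Br\'ezis--Ekeland--Nayroles-type principle for prox-regular sweeping processes, arXiv:2603.05376.

\bibitem{GTV} M. Godoy, M. Torres-Valdebenito, and E. Vilches, A fixed-point approach to history-dependent sweeping processes, arXiv:2412.19210.

\bibitem{krejci} P. Krej\v{c}\'{\i}, {\em Hysteresis, Convexity and Dissipation in Hyperbolic Equations}, Gakk\=otosho, Tokyo, 1996.

\bibitem{KMR} P. Krej\v{c}\'{\i}, G. A. Monteiro, and V. Recupero, Non-convex sweeping processes in the space of regulated functions, arXiv:2005.08615.

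\bibitem{MM} M. D. P. Monteiro Marques, {\em Differential Inclusions in Nonsmooth Mechanical Problems: Shocks and Dry Friction}, Birkh\"auser, Basel, 1993.

\bibitem{M} B. Mordukhovich, D. Nguyen, T. Nguyen, N. Ortiz-Robinson, and V. R\'ios, Well-posedness and stability of discrete approximations for controlled sweeping processes with time delay, arXiv:2409.20404.

\bibitem{moreau} J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, {\em J. Differential Equations} 26 (1977), 347--374.

\bibitem{recupero} V. Recupero, Prox-regular sweeping processes with bounded retraction, arXiv:2407.09354.

\bibitem{thibault} L. Thibault, Sweeping process with regular and nonregular sets, {\em J. Differential Equations} 193 (2003), 1--26.

\end{thebibliography}

\end{document}
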